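# Which Deadlines Can a Strongly Consistent Estimator Meet?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kummerfeld and Danks showed that, in nontrivial i.i.d. frameworks, no consistent estimator recovers from a change of model within a time independent of the length of the past. We determine which recovery times are possible when one stationary ergodic process is replaced by an independent run of another, and consistency means almost sure convergence in the distributional distance.

Give each candidate change time n a deadline d(n) ≤ n, and let N(λ) count the candidates whose deadline is at most λ. A consistent estimator can meet all sufficiently late deadlines, with probability bounded away from zero for each change, iff N(λ) = O(λ). A stronger counting condition characterizes success with probability tending to one. Changes can be announced on time with probability tending to one, and with almost surely finitely many false alarms, iff N(λ) = o(λ). We also give the exact conditions for estimation from polynomially β-mixing and i.i.d. data.

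## 1 Introduction

Kummerfeld and Danks [1] call an estimator *diligent* if the amount of new data it needs after a change does not depend on the amount of old data. They prove that diligence conflicts with consistency, and they suggest that their i.i.d. assumption is dispensable. This leaves open how much responsiveness a convergent method can have.

For consistency in probability, the notion used in [1], a slowly growing window meets any deadlines that tend to infinity. But such a method may make large errors infinitely often in a world that never changes. We therefore require almost sure convergence, and we allow arbitrary stationary ergodic dependence.

The main finding is that the necessary delay depends on the number of occasions for change, rather than on the amount of old data. Suppose that the candidate times n₁ < n₂ < ⋯ are known and have nondecreasing deadlines d(nₖ) ≤ nₖ. The deadlines can be met with probability bounded away from zero iff d(nₖ) ≥ ck for some c > 0. Changes can be reliably announced on time, with finitely many false alarms, iff d(nₖ)/k → ∞. Theorem 1 gives the general statement.

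The closest earlier result is the moving averages theorem of Bellow, Jones and Rosenblatt [2]. Averages over the windows (n, n+d(n)] converge almost surely for all bounded ergodic processes exactly under a *cone condition*: the intervals with center n and radius λ−d(n), for d(n) ≤ λ, must cover only O(λ) points. That theorem concerns one method, and other methods can do much better. For nₖ = 2ᵏ and d(nₖ) = k² the window averages can diverge, yet this schedule lies in the most favorable case of Theorem 1. Counting conditions like ours also occur for weighted ergodic sums [3].

For general ergodic processes, a change known to be present in a sample can be located consistently [4], but one cannot consistently test whether two independent samples have the same law [5]. Our tests avoid this obstacle because their null hypothesis is a single unbroken stationary run, as in Andrews's test for one known date [6]. Recent work on sequential detection assumes independence [7, 8] or weak dependence [9].

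We borrow several standard devices: cumulative sums and their minima [10], the depth of a minimum as in rainflow counting [11], the median trick [12], Lepski's method [13], and the staged construction of misleading processes due to Bailey and B. Ryabko (see [14]).

## 2 Notation

Let A be a standard Borel space containing two distinct points 0 and 1. A *framework* F is a set of stationary ergodic laws on A-valued sequences, and **E** is the framework of all such laws. Stationary processes are extended to negative times when convenient.

Fix a countable algebra generating the Borel sets of A. List the finite products of its members as C₁, C₂, …, with $C_l\subseteq A^{r_l}$. The *distributional distance* (see [4]) is

$$D(P,Q)=\sum_{l\ge1}2^{-l}\,|P(C_l)-Q(C_l)|.$$

This metric is separable. The same formula applies to the vector of sliding frequencies of the $C_l$ in a finite string, where a frequency is 0 if the string is too short.

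An *estimator* M is a measurable map from finite strings to F. Under $\Pr_{P,n,Q}$, the data consist of n observations Xⁿ from P, followed by an independent run Y₁, Y₂, … from Q. We write [Xⁿ, Yᵐ] for the first n+m of them. Our constructions are deterministic. Our impossibility proofs also allow an independent random seed.

**Definition:** M is *strongly consistent* if, for every P ∈ F, D(M[Xᵗ], P) → 0 almost surely under P.

**Definition:** A *schedule* is a function d on an infinite set S of positive integers, with integer values 1 ≤ d(n) ≤ n.

Longer deadlines pose no problem for estimation, since one can use the latter half of the data.

**Definition:** M *meets* d if, for all distinct P, Q ∈ F and all δ > 0, there is ε > 0 such that

$$\exists n_0\ \forall n\in S\cap[n_0,\infty)\ \forall m\ge d(n):\qquad \Pr\nolimits_{P,n,Q}\big(D(M[X^n,Y^m],Q)<\delta\big)>\varepsilon .$$

M *firmly meets* d if this holds for every ε < 1. That is, at each time from the deadline on, M is near the new law with probability bounded away from zero or, in the firm case, tending to one. Diligence corresponds to constant deadlines, with the constant depending on P, Q and δ.

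**Definition:** A *monitor* decides after each observation whether to ring. It is *sound* if it almost surely rings finitely often under every P ∈ **E**. It *meets* d if, for all distinct P, Q ∈ **E**, the $\Pr_{P,n,Q}$-probability of a ring in (n, n+d(n)] tends to 1 as n → ∞ in S.

**Definition:** Let $S_\lambda=\{n\in S:d(n)\le\lambda\}$ and $N(\lambda)=|S_\lambda|$. Put

$$\kappa_j=\limsup_{\lambda\to\infty}\frac{|S_\lambda+\{0,\dots,j\}|}{\lambda},\qquad \kappa=\kappa_0,\qquad \kappa^*=\sup_j\kappa_j .$$

That is, κ measures how crowded the deadlines are, and κ\* does the same when each candidate time is blurred by a bounded amount.

Since κ ≤ κⱼ ≤ (j+1)κ, we have κ = 0 ⇒ κ\* < ∞ ⇒ κ < ∞. The last condition implies that every N(λ) is finite, and so

$$d_*(n):=\min\{d(n'):n'\in S,\ n'\ge n\}\to\infty .$$

## 3 Lemma: Stationarity ⇒ Few Deep Minima

Let W be a real function on a finite integer interval I. The *depth* $h_I(s)$ of s ∈ I is the largest value of min(W(u), W(v)) − W(s), taken over those u ≤ s ≤ v in I for which s is the last minimizer of W on [u, v]. Depth is nonnegative and increases with I. For W defined on ℤ, put $H(s)=\sup_I h_I(s)$.

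**Lemma 1:** Suppose that the increments of W are at most 1 in absolute value. Then $\sum_{s\in I}h_I(s)\le |I|$. If the increments form a stationary sequence on ℤ, then 𝔼H(0) ≤ 1.

*Proof.* Fix a level y, and call s *submerged* if $W(s)<y<W(s)+h_I(s)$. Such an s is the last minimizer on an interval [u, v] with W(u), W(v) > y. Let t(s) ≤ v be the first time after s at which W ≥ y.

Suppose that s < s′ are submerged and t(s) = t(s′). Then W < y throughout [s, s′], so the intervals belonging to s and to s′ both contain [s, s′]. The first gives W(s) < W(s′), and the second gives W(s′) ≤ W(s). This is impossible.

So the number of submerged points is at most the number of t with W(t−1) < y ≤ W(t). Integrating over y bounds the sum of the depths by the total upward variation of W, which is at most |I|.

In the stationary case, apply this to I = [1−R, T+R] to obtain $T\,\mathbb E h_{[-R,R]}(0)\le T+2R$. Let T → ∞, and then R → ∞. ∎

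A *score* is a function $g=\pm(1_{C_l}-c)$ with c ∈ [0,1] rational. Its *span* is $r=r_l$, and Pg is its mean under P. Its *walk* is given by $W(t)-W(t-1)=g(x_{t-r+1},\dots,x_t)$. The data in (n−d(n), n+d(n)] determine this walk, up to a constant, on

$$I_n=[\,n-d(n)+r-1,\ n+d(n)\,].$$

**Definition:** A candidate n is *(g, γ, j)-confirmed* if some s ∈ Iₙ with |s−n| ≤ j has $h_{I_n}(s)\ge\gamma d(n)$. That is, the walk makes a deep turn within j steps of n.

We realize all the laws $\Pr_{P,n,Q}$ on one sequence …, X₋₁, X₀, Y₁, Y₂, …, by letting the n-th experiment begin at $X_{1-n}$.

**Lemma 2:** Suppose that d(n) → ∞, and that g has span r and satisfies Pg ≤ −2γ < 0 < 2γ ≤ Qg. Then there is an integer random variable σ, with Pr(|σ| ≤ r) > 0, such that almost surely every large n ∈ S is (g, γ, |σ|)-confirmed in the n-th experiment.

*Proof.* Measure time from the change. By the ergodic theorem, W(−u)/u → |Pg| and W(u)/u → Qg as u → ∞. So W has a last global minimizer σ. For large n, the interval Iₙ contains σ, and W is at least W(σ) + γd(n) at both of its ends. This gives the confirmation.

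W attains its minimum over (−∞, 0] somewhere. By stationarity of X, the event that W(u) ≥ W(0) for all u ≤ 0 therefore has positive probability. Likewise, W has a last minimizer on [r−1, ∞), so the event that W(v) > W(r−1) for all v ≥ r has positive probability. The first event depends only on X and the second only on Y, so they are independent. Together they force 0 ≤ σ ≤ r−1. ∎

## 4 Construction: κ = 0 ⇒ Sound Monitoring

**Proposition 1:** If κ = 0 and α > 0, then some monitor meets d and has expected total number of rings at most α under every stationary law.

*Proof.* List the scores as g₁, g₂, …. Choose λᵢ → ∞ so that

$$i^2(2i+1)\sup_{\lambda\ge\lambda_i}\frac{N(\lambda)}{\lambda}\le\alpha2^{-i}.$$

*Accept* n if it is $(g_l,1/i,i)$-confirmed for some l ≤ i with λᵢ ≤ d(n). In that case, ring at time n+d(n).

Under a stationary law, fix l ≤ i and let H = H(0) be the depth for $g_l$. The corresponding confirmation of n has probability at most (2i+1)Pr(iH ≥ d(n)). By Lemma 1,

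$$\sum_{n:\,d(n)\ge\lambda_i}\Pr(iH\ge d(n))\le \mathbb E\big[N(iH);\,iH\ge\lambda_i\big]\le i\sup_{\lambda\ge\lambda_i}\frac{N(\lambda)}{\lambda}.$$

Summing over l and i bounds the expected number of accepted candidates by α.

If P ≠ Q, then some $g_l$ and γ satisfy the hypothesis of Lemma 2. Take i ≥ max(l, 1/γ). On the event |σ| ≤ i, a change at any sufficiently large n ∈ S is accepted. Letting i → ∞ shows that the monitor meets d. ∎

This monitor protects any strongly consistent method, whatever its target. For example, the distance below could be the 0–1 distance between causal structures from a countable collection.

**Corollary:** Let κ = 0 and α > 0. Let M be strongly consistent on any framework, with any separable pseudometric in place of D. Then there is a strongly consistent M′ that firmly meets d and, under every stationary law, agrees with M at all times with probability at least 1−α.

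*Proof.* Given a string, apply M to each of its suffixes. For each output, find the smallest closed ball around it that contains more than half of the outputs. Let $\bar M$ return the first output with the least such radius. If more than half of the outputs are within δ of P, then $\bar M$ is within 3δ of P.

Under P, let $L_s$ be the least L such that $M[X_s,\dots,X_{s+k-1}]$ is within δ of P for all k ≥ L. This sequence is finite-valued, stationary and ergodic. Choose L with $\Pr(L_s>L)<1/4$. In a growing window with one end fixed, eventually fewer than half of the points s either have $L_s>L$ or lie among the last L. Thus $\bar M\to P$ almost surely, whether the window grows to the right or to the left.

At time t, let n′ be the largest accepted candidate with n′+d(n′) ≤ t. Let M′ apply $\bar M$ to the data after n′, or follow M if there is no such n′. In a stable world only finitely many candidates are accepted, and none is accepted with probability at least 1−α. This gives strong consistency and the agreement with M.

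Now let the law change at n, and let t ≥ n+d(n). If n is accepted, then n′ ≥ n. The window then contains only Q-data, ends at t, and has length at least $d_*(n)$. By stationarity and leftward convergence, the probability that any such window gives an error of δ or more tends to 0, uniformly in t. ∎

## 5 Construction: κ < ∞ ⇒ Consistency with Deadlines

When 0 < κ < ∞, each single test still errs only finitely often, but infinitely many tests together need not. We therefore limit the influence of the finer tests.

**Proposition 2:** In any framework, with the distance D, some strongly consistent estimator meets d if κ < ∞, and firmly meets d if κ\* < ∞.

*Proof.* Choose a nondecreasing integer function J ≥ 0 and a constant K such that

$$|S_\lambda+[-J(\lambda),J(\lambda)]|\le K\lambda\qquad\text{for all }\lambda\ge0. \tag{1}$$

If κ < ∞, take J = 0. If κ\* < ∞, we can have J → ∞: raise J to j only when $|S_\lambda+[-j,j]|\le(\kappa^*+1)\lambda$ for all larger λ.

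*The estimator.* For i ≥ 1, put $\gamma_i=2^{-i-4}$. Let Γᵢ be the finite set of scores with l ≤ i+1 and with c a multiple of $2^{-i-3}$. If D(P,Q) > 2⁻ⁱ, then $|P(C_l)-Q(C_l)|>2^{-i-1}$ for some l ≤ i+1. Hence some g ∈ Γᵢ has Pg ≤ −2γᵢ and Qg ≥ 2γᵢ.

Accept n *at level i* if it is (g, γᵢ, J(d(n))+r)-confirmed for some g ∈ Γᵢ, where r is the span of g. Acceptance at one level implies acceptance at all higher levels.

At time t, let n′ be the largest candidate accepted at level i with n′+d(n′) ≤ t, or 0 if there is none. Let Eᵢ be the frequency vector of the data after n′. Take the largest k ∈ [0, t] for which

$$\{R\in F: D(R,E_i)<2^{1-i}\text{ for all }1\le i\le k\}$$

is nonempty. Output the first member of a fixed countable dense subset of F that lies in this open set. By the triangle inequality, for any R ∈ F and 1 ≤ k ≤ t,

$$D(R,E_i)<2^{1-i}\text{ for all } i\le k\quad\Longrightarrow\quad D(\text{output},R)<2^{2-k}. \tag{2}$$

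*Consistency.* Fix P ∈ F, a level i and a score g ∈ Γᵢ of span r. For s ∈ ℤ put

$$e(s)=\min\{d(n):|s-n|\le J(d(n))+r\},$$

with min ∅ = ∞. By (1), at most (2r+1)Kλ points have e(s) ≤ λ. Stationarity and Lemma 1 give

$$\sum_sP\big(H(s)\ge\gamma_ie(s)\big)=\mathbb E\,\big|\{s:e(s)\le H(0)/\gamma_i\}\big|\le\frac{(2r+1)K}{\gamma_i}.$$

So almost surely only finitely many s have H(s) ≥ γᵢe(s), and each has finite depth. Every confirmed n satisfies γᵢd(n) ≤ H(s) for one of these s. Hence only finitely many candidates are accepted at level i. The ergodic theorem gives Eᵢ → P for each i, and (2) gives strong consistency.

*Deadlines.* Let P ≠ Q, and let i₀ be the least i ≥ 1 with D(P,Q) > 2⁻ⁱ. Let Aₙ be the event that the true change time n is accepted at level i₀. By Lemma 2, liminf Pr(Aₙ) > 0. If J → ∞, then Pr(Aₙ) → 1.

Fix i, let t = n+m with m ≥ d(n), and suppose that Aₙ occurs. Below, o(1) denotes a term that tends to 0 in probability, uniformly in m.

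If n′ ≥ n, then Eᵢ uses only Q-data, in a window ending at t of length at least $d_*(n)$. The ergodic theorem, applied backward from t, gives D(Eᵢ, Q) = o(1).

If n′ < n, then i < i₀, so D(P,Q) ≤ 2⁻ⁱ. The window contains u = n−n′ old observations and m new ones. Apply the ergodic theorem in both directions from the change. For each l and η > 0, the number of occurrences of $C_l$ differs from $uP(C_l)+mQ(C_l)$ by at most η(u+m) + Z, where the finite random variable Z does not depend on n, u or m. Thus Eᵢ is within o(1) of a mixture of P and Q, and so within 2⁻ⁱ + o(1) of Q.

For each fixed k, the hypothesis of (2) therefore holds with R = Q on Aₙ, outside an event whose probability vanishes uniformly in m. Both claims follow. ∎

## 6 Lemma: Crowded Deadlines ⇒ Recurring Errors

For the converses, we build stable worlds that keep imitating a change at a candidate time.

**Lemma 3:** Let ξ₁, …, ξₖ be independent indicators with total mean μ > 0. Let G₁, …, Gₖ be events with Pr(Gᵢ | ξᵢ = 1) ≥ ε. Then Pr(⋃Gᵢ) ≥ ε²μ/(1+μ).

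*Proof.* The variable $Z=\sum_i\xi_i1_{G_i}$ has 𝔼Z ≥ εμ and 𝔼Z² ≤ μ+μ². Now use Pr(Z > 0) ≥ (𝔼Z)²/𝔼Z². ∎

A *profile* is a nonnegative sequence $q=(q_\lambda)_{\lambda\ge1}$ with *mass* $|q|=\sum\lambda q_\lambda\le1/4$. Take independent indicators $\xi_{s,\lambda}$ of mean $q_\lambda$, for s ∈ ℤ. Plant the interval (s, s+λ] whenever $\xi_{s,\lambda}=1$, and let Uₜ indicate that t lies in a planted interval.

A *background* consists of a number a > 0 and a process V with values in [1/3, 2/3−a]. We require that V be a stationary function of an i.i.d. sequence, and that $(V_t)_{t\le0}$ be independent of $(V_t)_{t>\tau}$ for some finite τ ≥ 0.

Take V, U and i.i.d. uniform variables ωₜ on [0,1] to be mutually independent. Define

$$P_q=\text{law of }\big(1\{\omega_t\le V_t+aU_t\}\big)_t,\qquad Q=\text{law of }\big(1\{\omega_t\le V_t+a\}\big)_t .$$

Both processes are stationary functions of i.i.d. sequences, hence ergodic. They are distinct because Pr(Uₜ = 1) ≤ 1/4. The *plain* background is V ≡ 1/3 with a = 1/3. For it, Q is i.i.d.

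**Lemma 4:** Use the plain background, and put $\delta=D(P_q,Q)/2$. Let C be a positive integer with

$$\sum_{n\in S}\ \sum_{\lambda\ge Cd(n)}q_\lambda=\infty .$$

If M converges almost surely to $P_q$ under $P_q$, then

$$\liminf_{n\in S}\ \Pr\nolimits_{P_q,n,Q}\big(D(M[X^n,Y^{Cd(n)}],Q)<\delta\big)=0 .$$

*Proof.* Let ξₙ indicate that some interval (n, n+λ] with λ ≥ Cd(n) is planted. These indicators are independent, and their means have infinite sum. Given ξₙ = 1, the first n+Cd(n) observations have exactly the law $\Pr_{P_q,n,Q}$.

Suppose that the displayed probabilities eventually exceed some ε > 0. Beyond any n₀ we can find finitely many ξₙ with total mean at least 1. By Lemma 3, with $P_q$-probability at least ε²/2, M comes within δ of Q at some time after n₀. This contradicts almost sure convergence to $P_q$. ∎

For the other two converses, the profile must be adapted to the method. We will use the following observation.

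(†) Suppose that mass is added to q at previously unused lengths, all at least T. The new intervals meet [1, T] with probability at most $\sum_{\text{new}}q_\lambda(\lambda+T)\le1/2$, independently of everything else. So an event determined by the first T observations keeps at least half of its probability. This holds under $P_q$, under $P_q$ conditioned on one of the old indicators, and under $\Pr_{P_q,n,Q}$.

**Lemma 5:** Fix a background. For n ∈ S, let Gₙ be an event determined by the first n+d(n) observations. Suppose that $\Pr_{P_q,n,Q}(G_n)\to1$ for every profile q.

Let q⁰ be a finitely supported profile, let 0 < b ≤ 1/4 − |q⁰|, let 0 < K < κⱼ, and let n₀ be given. Then one can add mass b to q⁰, at finitely many unused lengths above n₀, so that the resulting profile q satisfies

$$P_q\Big(\bigcup_{n\in S'}G_n\Big)\ge\frac{Kb}{16(1+Kb)}$$

for some finite S′ ⊆ S ∩ [n₀, ∞).

*Proof.* Write $f_q(n)=1-\Pr_{P_q,n,Q}(G_n)$, and put $\eta=2^{-j-\tau-1}$.

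*A comparison.* Suppose that 0 ≤ n−j ≤ s ≤ n, that λ ≥ d(n)+j, and that $q_\lambda>0$. Consider two laws for the first n+d(n) observations: $P_q$ conditioned on $\xi_{s,\lambda}=1$, and $\Pr_{P_q,n,Q}$.

They have the same marginal on the coordinates outside (s, n+τ]. Under both, the coordinates up to s follow $P_q$, those after n+τ follow Q, and the two groups are independent. Moreover, given the underlying success probabilities, the coordinates are independent and take each value with probability between 1/3 and 2/3. The probabilities of any string under the two laws therefore differ by a factor of at most $2^{j+\tau}$. Hence

$$f_q(n)\le\eta\quad\Longrightarrow\quad P_q(G_n\mid\xi_{s,\lambda}=1)\ge\tfrac12 . \tag{3}$$

*One stage.* We add the mass in stages. Let q be the current profile, and let b′ > 0 be the mass still to be added. Let T exceed n₀, j, all lengths used so far, and n+d(n) for all candidates n used so far. Choose n₁ ≥ T such that $f_q(n)<\eta$ for all candidates n ≥ n₁.

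Deleting finitely many candidates, or replacing λ by λ−j, does not alter κⱼ. So there are an integer λ ≥ T and a finite set $S''\subseteq S_{\lambda-j}\cap[n_1,\infty)$ such that B = S″ − {0, …, j} has at least Kλ elements.

For 0 ≤ c ≤ b′, let φ(c) be the value of $\max_{n\in S''}f_q(n)$ after setting $q_\lambda=c/\lambda$. This function is continuous, because only finitely many of the new indicators are relevant. Also φ(0) < η.

If φ(b′) ≤ η, take c = b′ and stop. Otherwise take c ∈ (0, b′) with φ(c) = η, and begin another stage.

*Termination.* Suppose that there were infinitely many stages. Each supplies a new candidate with $f_q(n)=\eta$ for the profile of that stage. By (†), the limiting profile has $f_q(n)\ge\eta/2$ for infinitely many n. This contradicts the hypothesis.

*The bound.* Let q be the final profile, and let S′ be the union of the sets S″. For each stage and each s in its set B, choose n(s) ∈ S″ with n(s)−j ≤ s ≤ n(s). By (3) and (†),

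$$P_q(G_{n(s)}\mid\xi_{s,\lambda}=1)\ge\tfrac14 ,$$

where λ is the length used at that stage. These indicators are independent, and their total mean is $\sum|B|c/\lambda\ge Kb$. Apply Lemma 3. ∎

We can now prove the main result.

**Theorem 1:** Let d be a schedule. In the framework **E**, with the distributional distance:

(a) some sound monitor meets d iff κ = 0;

(b) some strongly consistent estimator firmly meets d iff κ\* < ∞;

(c) some strongly consistent estimator meets d iff κ < ∞.

If κ = ∞, a single pair of binary processes defeats every strongly consistent estimator, even when all deadlines are multiplied by an arbitrary positive integer.

*Proof.* Propositions 1 and 2 give sufficiency. We prove necessity in reverse order.

(c) Suppose that κ = ∞. Choose increasing integers λₖ with N(λₖ) ≥ k2ᵏλₖ. Put $q_{k\lambda_k}=2^{-k-2}/(k\lambda_k)$ for k ≥ 1, and let all other $q_\lambda$ vanish. Then |q| = 1/4. For any C, each k ≥ C contributes at least 1/4 to the double sum in Lemma 4. That lemma gives both (c) and the final assertion.

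(b) Suppose that κ\* = ∞ and that M firmly meets d. Use the plain background. The symbol 1 has probability at most 5/12 under every $P_q$, and probability 2/3 under Q. So there is δ > 0 with $D(P_q,Q)\ge2\delta$ for all q. Let Gₙ be the event that M is within δ of Q at time n+d(n).

Starting from the zero profile, apply Lemma 5 repeatedly. In round k take $b=2^{-k-2}$, K = 1/b, any j with κⱼ > K, and n₀ beyond all times used in earlier rounds. The union of the events from round k has probability at least 1/32 under that round's profile.

By (†), it has probability at least 1/64 under the limiting profile q. So with $P_q$-probability at least 1/64, M is within δ of Q infinitely often. Hence M is not strongly consistent.

(a) Suppose that κ > 0 and that a monitor meets d. Let Gₙ be the event that it rings in (n, n+d(n)]. The hypothesis of Lemma 5 then holds for every background. Fix 0 < K < κ, and let p > 0 be the bound in that lemma for j = 0 and b = 1/4.

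Start with V¹ ≡ 1/3 and T₀ = 1. In round k, choose

$$0<a_k\le 2^{-k}\min\Big(\frac13,\ \frac{p}{2T_{k-1}}\Big).$$

Apply Lemma 5 to the background (Vᵏ, aₖ), with q⁰ = 0 and n₀ = Tₖ₋₁. Let Uᵏ be the resulting covering process, built from fresh randomness, and put

$$V^{k+1}=V^k+a_kU^k .$$

The profile has finite support, so Vᵏ⁺¹ again has a finite range of dependence. Since ∑aₖ ≤ 1/3, it can serve as the next background. For data with success probabilities Vᵏ⁺¹, there is a finite Tₖ > Tₖ₋₁ such that the monitor rings in (Tₖ₋₁, Tₖ] with probability at least p.

Let V = lim Vᵏ. The data 1{ωₜ ≤ Vₜ} are a stationary function of an i.i.d. sequence, hence ergodic. On [1, Tₖ] they differ from the data for Vᵏ⁺¹ with probability at most $T_k\sum_{l>k}a_l\le p/2$. So for every k, the monitor rings after Tₖ₋₁ with probability at least p/2. It is therefore not sound. ∎

## 7 Generalizing to Other Frameworks

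The same estimator is optimal when more is known about the dependence. Let β(k) be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws.

**Theorem 2:** Use the distributional distance, and fix ρ > 0.

(a) For the framework of all stationary processes with $\beta(k)=O(k^{-\rho})$, some strongly consistent estimator meets d iff $\sum_{n\in S}d(n)^{-1-\rho}<\infty$.

(b) For the framework of all i.i.d. processes, some strongly consistent estimator meets d iff $\sum_{n\in S}e^{-cd(n)}<\infty$ for every c > 0.

In both cases, d can then be met firmly.

*Proof of sufficiency.* Use the estimator of Proposition 2 with J → ∞. In (a), let J grow so slowly that $\sum(J(d(n))+1)\,d(n)^{-1-\rho}<\infty$. In (b), take J(λ) = ⌊λ⌋. Since d(n) → ∞, we need only show that each g and γ give finitely many confirmations in a stable world. The rest of that proof is unchanged.

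Write λ = d(n). A confirmation of n at the point s implies the event

$$B_s=\{h_{[s-2\lambda,\,s+2\lambda]}(s)\ge\gamma\lambda\}.$$

By Lemma 1, at most 5/γ of the events $B_1,\dots,B_\lambda$ occur. If any of them occurs, then W both falls and rises by γλ within [−2λ, 3λ]. The centered walk W(t) − t·Pg then oscillates by at least γλ on that interval. Let π(λ) be the probability of such an oscillation. By stationarity,

$$P(B_s)\le\frac{5\,\pi(\lambda)}{\gamma\lambda}. \tag{4}$$

For i.i.d. data, π(λ) decays exponentially. This follows from Hoeffding's inequality on each residue class modulo the span r, and a union bound.

For mixing data, cover the 5λ steps by K consecutive blocks of length ℓ = ⌈5λ/K⌉, where K is a large constant. Call a block *bad* if its centered sum exceeds γℓ/20 in absolute value. The covariances are $O(k^{-\rho})$, so by Chebyshev's inequality a block is bad with probability $p=O(\lambda^{-\min(\rho,1/2)})$.

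If at most γK/20 − 2 blocks are bad, the oscillation is at most γKℓ/10, which is less than γλ for large λ. Otherwise at least w = ⌊γK/60⌋ pairwise nonadjacent blocks are bad. Hence

$$\pi(\lambda)\le2^K\big(p^w+w\,\beta(\ell-r)\big)=O(\lambda^{-\rho})$$

once K is large enough. In both cases, sum (4) over the 2(J(d(n))+r)+1 permitted positions and over n. The Borel–Cantelli lemma finishes the argument.

*Proof of necessity.* For (a), use the plain background and $q_\lambda=c\lambda^{-2-\rho}$, with c small. The observations from time k on are unchanged if we delete all intervals (s, s+λ] with s < 0, except with probability at most $\sum_{\lambda>k}\lambda q_\lambda=O(k^{-\rho})$. After this deletion they are independent of the original observations up to time 0. So $P_q$ belongs to the framework. Since $\sum_{\lambda\ge d(n)}q_\lambda$ has order $d(n)^{-1-\rho}$, Lemma 4 applies whenever the series diverges.

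For (b), divergence for some c gives $N(\lambda)\ge e^{c\lambda/2}$ for infinitely many integers λ. Let P be a fair coin, and choose another coin Q with $P\ge e^{-c/4}Q$. Generate each P-observation from Q with probability $e^{-c/4}$, and from the remaining part of P otherwise.

Let ξₙ indicate that all λ observations after n come from Q. Beyond any n₀, the set $S_\lambda$ contains at least $(e^{c\lambda/2}-n_0)/\lambda$ candidates that are mutually at least λ apart. Their indicators are independent, each with mean $e^{-c\lambda/4}$, so the total mean exceeds 1 for large λ. Given ξₙ = 1, the data up to n+d(n) have law $\Pr_{P,n,Q}$. If M meets d, then Lemma 3 contradicts strong consistency exactly as in Lemma 4. ∎

The chart below shows that the three conditions of Theorem 1 are distinct. It refers to the framework **E**, and the estimators are required to be strongly consistent.

| Candidates and deadlines | Estimator meets d | Estimator firmly meets d | Sound monitor meets d |
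|---|---|---|---|
| *Exact condition* | κ < ∞ | κ\* < ∞ | κ = 0 |
| n = 2ᵏ (k ≥ 4), d = k² | yes | yes | yes |
| all n, d = ⌈n/100⌉ | yes | yes | no |
| n = 2ᵏ, d = k | yes | no | no |
| any n₁ < n₂ < ⋯, d(nₖ) = o(k) | no | no | no |

## References

[1] E. Kummerfeld and D. Danks. Model change and reliability in scientific inference. *Synthese* 191 (2014), 2673–2693, and its Erratum.

[2] A. Bellow, R. Jones and J. Rosenblatt. Convergence for moving averages. *Ergodic Theory Dynam. Systems* 10 (1990).

[3] M. Akcoglu, R. Jones and J. Rosenblatt. The worst sums in ergodic theory. *Michigan Math. J.* 47 (2000).

[4] D. Ryabko and B. Ryabko. Nonparametric statistical inference for ergodic processes. *IEEE Trans. Inform. Theory* 56 (2010). arXiv:0804.0510.

[5] D. Ryabko. Discrimination between B-processes is impossible. *J. Theoret. Probab.* 23 (2010).

[6] D. W. K. Andrews. End-of-sample instability tests. *Econometrica* 71 (2003).

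[7] A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752 (2026).

[8] A. Saha and A. Ramdas. Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322 (2026).

[9] B. C. Boniece, L. Horváth and L. Trapani. Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422 (2026).

[10] E. S. Page. Continuous inspection schemes. *Biometrika* 41 (1954).

[11] I. Rychlik. A new definition of the rainflow cycle counting method. *Int. J. Fatigue* 9 (1987).

[12] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[13] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35 (1990).

[14] L. Györfi, G. Morvai and S. Yakowitz. Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* 44 (1998). arXiv:0712.2430.
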